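# Adversarial Asymmetries from Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Marro proved that attacking a ReLU classifier is NP-complete, whereas finding robust parameters and fooling the Counter-Attack defense are $\Sigma_2^P$-complete. We derive all three theorems from one observation: the number of satisfied clauses of a CNF formula extends to a convex function, computed by a single layer of ReLUs. A convex function on a cube is largest at a corner, so the network does not have to round, detect or penalize fractional truth values. The argument also shows that one hidden layer suffices for the first two results, and two hidden layers for the third.

## 1 Introduction

An attacker needs one input on which a model fails, while a defender needs parameters under which it fails on no nearby input. Marro [6] turned this difference into a theorem: attacking a ReLU classifier is NP-complete, but making it robust at even one point is $\Sigma_2^P$-complete. Counter-Attack (CA), which flags every input that can itself be attacked, reverses the gap, since fooling it is $\Sigma_2^P$-complete.

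The work lies in the lower bounds. A formula is defined only at the corners of a cube, whereas a perturbation can land anywhere inside it. The proofs in [6] deal with this by simulating a digital circuit. They use the precision of the input space to build step functions, and from these they build gates, comparators and a test for the center of the ball.

We replace all of this with one expression per clause:

$$p\lor q\lor r\quad\longmapsto\quad \mathrm{ReLU}(p)+\mathrm{ReLU}(q-p)+\mathrm{ReLU}(r-p-q).$$

It is correct on Boolean values, and it is convex. Hence no point inside the cube serves the attacker better than the best corner.

We number the theorems as in [6]. The main one, Theorem 3, needs only Lemma 1 and a few further lines. The only results we take from elsewhere are the completeness of 3SAT and of its two-quantifier version.

## 2 Preliminaries

### 2.1 Background and Related Work

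**The asymmetry theorems.** The earlier proofs we know of are in [6] and in its conference version by Marro and Lombardi [7]. From them we keep the source problems, the ball of radius $\frac12$ around the center of the cube, and the idea of storing existential variables in the parameters.

For Theorem 3, [6] uses about a dozen auxiliary functions and has to track a minimum spacing between representable values through the network. We use one function and no spacing. For Theorem 2, [6] adds a four-valued encoding, two decoders, two detectors of invalid encodings and an input-dependent buffer. We add a clipping map and one penalty term.

**Encoding formulas in networks.** Reductions from 3SAT to ReLU verification go back to Katz et al. [5]. The shortest ones we know of were designed for other problems. Sälzer and Lange [9] and Nguyen [8] treat reachability. Wurm [13, 14] treats robustness and security properties, including a $\Sigma_2^P$-complete backdoor problem. Their networks could also be adapted to Theorem 3. However, each needs a gadget for the variables in addition to one for the clauses, together with a proof that this gadget controls fractional inputs.

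| Encoding | Hidden layers | Gadget for each variable |
|---|---|---|
| Marro [6] | grows with the formula | precision-dependent threshold |
| Wurm [14, Lemma 2.5] | 2 | two clamped literals, analyzed by rounding |
| Sälzer–Lange [9], Nguyen [8] | 1 | penalty for non-Boolean values |
| Lemma 1 below | 1 | none |

Our saving is in the construction and its proof; the network of [8] can have fewer neurons. Verification with one hidden layer and one output is also shown to be hard in [3].

**Convexity.** Both of our ingredients are classical. Maximizing a convex function over a cube is a well-known source of NP-hardness [1]. Troxell et al. [11] use the corners of a box to certify nonnegative sums of ReLUs in their benchmarks. Counting a union by charging each element to the first set that contains it is also standard [4]. Our contribution is to combine these two ideas into a proof of the asymmetry theorems.

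### 2.2 Formalization

A *ReLU network* is an acyclic circuit of rational constants, sums, multiplications by constants and gates $\mathrm{ReLU}(t)=\max(t,0)$. In a parameterized network $f_\theta$, some constants are entries of $\theta$. A *ReLU classifier* returns the index of its largest output, choosing the lowest index in a tie. We write

$$B(x,\varepsilon)=\{x'\in X:\|x'-x\|_\infty\le\varepsilon\}.$$

As in [6], the input space $X$ is *polynomial-bounded*: points of $B(x,\varepsilon)$ have length polynomial in the lengths of $x$ and $\varepsilon$. We also use two conventions implicit there. Points of $X$ can be recognized in polynomial time, and valid parameter vectors have polynomial length.

Networks can be evaluated exactly in polynomial time. Indeed, every denominator that arises divides the product of the denominators of all inputs and all occurrences of constants. Moreover, each operation multiplies the largest magnitude so far by at most $2$ or by the magnitude of one constant.

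Our lower bounds hold on $X=S^d$ for any scalar format $S$ that contains $\{0,\frac12,1\}$ (Theorems 1 and 3) or $\{-3,0,1,3\}$ (Theorem 2). A shifted and rescaled copy of these values works equally well, since the first layer can undo the change. This covers integers, fixed-point and floating-point numbers, and 8-bit images.

## 3 Complexity Analysis

### 3.1 A Convex Clause Counter

Let $\varphi(u,y)$ be a CNF formula with $k$ clauses of at most three literals each, in the variables $u_1,\dots,u_n,y_1,\dots,y_m$. Call $\alpha\in\{0,1\}^n$ *blocking* if $\varphi(\alpha,\beta)$ is false for every $\beta\in\{0,1\}^m$. We rely on two facts:

- The set $\Sigma_2 3SAT$ of formulas with a blocking assignment is $\Sigma_2^P$-complete [10, 12].
- The set $3SAT$ of satisfiable formulas with $n=0$ is NP-complete [2]. These are the formulas whose empty assignment is not blocking.

We assume that $(y_1)$ is one of the clauses. This loses nothing, because adding a fresh $y$-variable as a unit clause preserves the blocking assignments.

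Read the literals $z$ and $\neg z$ as the affine functions $z$ and $1-z$. Let $\ell_{ij}$ be the $j$-th literal of clause $i$, and define

$$H(u,y)=\sum_{i=1}^{k}\sum_{j}\mathrm{ReLU}\Big(\ell_{ij}-\sum_{t<j}\ell_{it}\Big).$$

This network has one hidden layer of at most $3k$ units, and it can be written down in polynomial time.

**Lemma 1.** *Let $\alpha\in\{0,1\}^n$.*

- *(a) If $\alpha$ is blocking, then $H(\alpha,y)\le k-1$ for all $y\in[0,1]^m$.*
- *(b) Otherwise, $H(\alpha,\beta)=k$ for some $\beta\in\{0,1\}^m$, while $H(\alpha,0)\le k-1$.*

*Proof.* At a Boolean point, term $(i,j)$ equals $1$ if $\ell_{ij}$ is the first true literal of clause $i$, and $0$ otherwise. So $H$ counts the satisfied clauses. Since $y=0$ violates the clause $(y_1)$, this proves (b). It also proves (a) at the corners of the cube. As a sum of ReLUs of affine functions, $H$ is convex, so the bound extends to the convex hull of the corners. ∎

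For a network $G$ with one output, let $[G]$ be the binary classifier with outputs $(k-\frac12,\,G)$. It returns class $0$ where $G\le k-1$ and class $1$ where $G\ge k$.

Finally, let $x_s=(\frac12,\dots,\frac12)\in S^m$, so that

$$\{0,1\}^m\subseteq B(x_s,\tfrac12)\subseteq[0,1]^m.\tag{1}$$

### 3.2 Attacking a Classifier is NP-Complete

#### 3.2.1 Definition of U-ATT

For a ReLU classifier $f$ and $x\in X$, the tuple $\langle x,\varepsilon,f\rangle$ belongs to U-ATT when

$$\exists x'\in B(x,\varepsilon).\ f(x')\ne f(x).$$

**Theorem 1.** *U-ATT is NP-complete. Hardness holds for binary classifiers with one hidden layer.*

#### 3.2.2 U-ATT ∈ NP

Guess $x'$, check that it lies in the ball, and evaluate $f$ at $x$ and $x'$.

#### 3.2.3 U-ATT is NP-Hard

Take $n=0$ and map $\varphi$ to $\langle x_s,\frac12,[H]\rangle$. If $\varphi$ is unsatisfiable, then (1) and Lemma 1(a) give class $0$ on the whole ball. If $\varphi$ is satisfiable, then (1) and Lemma 1(b) give two points of the ball with different classes, and one of them disagrees with $x_s$. ∎

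#### 3.2.4 Corollaries

**Corollary 1.1.** *The problem remains NP-complete if the attacker must reach a polynomial-time decidable set of classes $C(x)$, or if a polynomial-time buffer is added to $\varepsilon$, as in CA. Verifying robustness is coNP-complete, both at one point and at all points of polynomial length accepted by a polynomial-time predicate $\chi$.*

*Proof.* An attacked point and its adversarial example form a certificate of non-robustness. For hardness, let $C(x)$ contain all classes except $f(x)$, let the buffer be $0$, or let $\chi$ accept a single point. Each choice gives U-ATT or its complement. ∎

### 3.3 Evading Counter-Attack is $\Sigma_2^P$-Complete

#### 3.3.1 Definition of CCA

Let $f$ be a ReLU classifier and let $x\in X$. Let the set of target classes $C(x)$ be decidable in polynomial time, and let the buffer $b$ and the attack $a_f$ be computable in polynomial time. The tuple $\langle x,\varepsilon,C,f,b,a_f\rangle$ belongs to CCA when

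$$\exists x'\in B(x,\varepsilon).\ \Big(f(x')\in C(x)\ \land\ \forall x''\in B\big(x',\varepsilon+b(x',a_f(x'))\big).\ f(x'')=f(x')\Big).\tag{2}$$

This is Equation (5.29) of [6], the exact formulation for which the theorem is proved there. (Its Equation (5.28), read literally with a polynomial-time $a_f$, is an NP condition.)

Like the reduction in [6], we allow a negative buffer. This is unavoidable when $f(x)\notin C(x)$, since otherwise the inner ball contains $x$ and (2) always fails.

**Theorem 2.** *CCA is $\Sigma_2^P$-complete. Hardness holds for binary classifiers with two hidden layers, a constant buffer and $f(x)\notin C(x)$.*

The last two restrictions mean that the two-radius version in [7] is covered as well.

#### 3.3.2 CCA ∈ $\Sigma_2^P$

In (2), both $x'$ and $x''$ have polynomial length. Membership in the two balls and the conditions on $f$ can be tested in polynomial time. Thus (2) is an $\exists\forall$ condition with a polynomial-time predicate.

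#### 3.3.3 CCA is $\Sigma_2^P$-Hard

The map $\sigma(t)=\mathrm{ReLU}(t)-\mathrm{ReLU}(t-1)$ clips $t$ to $[0,1]$. Applying it coordinatewise, define $g=[G]$ on $S^{n+m}$ by

$$G(u,y)=H(\sigma(u),\sigma(y))+k\sum_{j=1}^m\mathrm{ReLU}(|y_j|-2).$$

Since $|t|=\mathrm{ReLU}(t)+\mathrm{ReLU}(-t)$, two hidden layers suffice. Since $H\ge0$, every point with some $|y_j|\ge3$ has class $1$.

The query $q(\varphi)$ uses the classifier $g$ and starts at the point $x$ with $u=0$ and $y=(3,0,\dots,0)$, which has class $1$. We set $C(x)=\{0\}$, $\varepsilon=3$ and $b\equiv-1$, so the choice of $a_f$ is irrelevant. The query then asks whether $g$ is identically $0$ on $B(x',2)$ for some $x'\in B(x,3)$.

**Lemma 2.1.** $\varphi\in\Sigma_2 3SAT\implies q(\varphi)\in\text{CCA}$.

*Proof.* Let $\alpha$ be blocking. Take $x'=(u',0)$, where $u'_i=3$ if $\alpha_i=1$ and $u'_i=-3$ otherwise. Then $x'\in B(x,3)$. Every $(u,y)\in B(x',2)$ has $\sigma(u)=\alpha$ and $\|y\|_\infty\le2$. Hence $G(u,y)=H(\alpha,\sigma(y))\le k-1$ by Lemma 1(a). ∎

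**Lemma 2.2.** $q(\varphi)\in\text{CCA}\implies\varphi\in\Sigma_2 3SAT$.

*Proof.* Let $g$ be identically $0$ on $B(x',2)$, where $x'=(u',y')$. Every $|y'_j|$ is less than $3$, because $g(x')=0$. In fact $|y'_j|<1$, since otherwise moving that coordinate to the nearer of $\pm3$ would reach class $1$ within the ball.

Obtain $u$ from $u'$ by replacing each coordinate in $(0,1)$ with $0$. Then $\alpha=\sigma(u)$ is Boolean. For every $\beta\in\{0,1\}^m$, the point $(u,\beta)$ lies in $B(x',2)$, so $H(\alpha,\beta)=G(u,\beta)<k$. By Lemma 1(b), $\alpha$ is blocking. ∎

The map $q$ takes polynomial time, so Theorem 2 follows.

### 3.4 Finding Robust Parameters is $\Sigma_2^P$-Complete

#### 3.4.1 Definition of PL-ROB

Let $f_\theta$ be a parameterized ReLU classifier, let $x\in X$, and let $v(f)$ be a polynomial-time decidable set of valid parameter vectors. The tuple $\langle x,\varepsilon,f_\theta,v\rangle$ belongs to PL-ROB when

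$$\exists\theta\in v(f).\ \forall x'\in B(x,\varepsilon).\ f_\theta(x')=f_\theta(x).$$

Equivalently, some valid $\theta$ makes $f_\theta$ constant on the ball.

**Theorem 3.** *PL-ROB is $\Sigma_2^P$-complete. Hardness holds for binary classifiers with one hidden layer whose parameters affect only the hidden biases.*

#### 3.4.2 PL-ROB ∈ $\Sigma_2^P$

Both $\theta$ and $x'$ have polynomial length, and the predicate

$$\theta\in v(f)\ \land\ \big(x'\notin B(x,\varepsilon)\ \lor\ f_\theta(x')=f_\theta(x)\big)$$

can be tested in polynomial time.

#### 3.4.3 PL-ROB is $\Sigma_2^P$-Hard

Let $q(\varphi)=\langle x_s,\frac12,f_\theta,v\rangle$, where $f_\theta=[H(\theta,\cdot)]$ and $v(f)=\{0,1\}^n$.

**Lemma 3.1.** $\varphi\in\Sigma_2 3SAT\implies q(\varphi)\in\text{PL-ROB}$.

*Proof.* Choose a blocking $\theta$. By (1) and Lemma 1(a), $f_\theta$ is identically $0$ on the ball. ∎

**Lemma 3.2.** $q(\varphi)\in\text{PL-ROB}\implies\varphi\in\Sigma_2 3SAT$.

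*Proof.* If a valid $\theta$ is not blocking, then by (1) and Lemma 1(b), $f_\theta$ takes both values on the ball. So any valid $\theta$ that makes $f_\theta$ constant on the ball is blocking. ∎

The map $q$ takes polynomial time, so Theorem 3 follows.

#### 3.4.4 Corollaries

**Corollary 3.1.** *Let $\chi$ be as in Corollary 1.1. Deciding whether some valid $\theta$ makes $f_\theta$ robust at every point accepted by $\chi$ is $\Sigma_2^P$-complete, with or without a polynomial-time testable bound on the loss. Minimizing the loss over such $\theta$ is $\Sigma_2^P$-hard.*

*Proof.* For membership, quantify universally over the pair $(x,x')$ and include $\chi$ and the loss bound in the predicate. For hardness, let $\chi$ accept one point and let the loss and its bound be $0$. Feasibility is then PL-ROB. ∎

## 4 Conclusion

The three completeness theorems of [6] follow from one convex function that counts satisfied clauses. The finite precision of the input space is needed only for the upper bounds, and the lower bounds hold unchanged over the reals. As in [6], the results concern the worst case, and the defender in Theorem 3 chooses from a prescribed set of parameter vectors. Within that setting, the gap between attack and defense is already present for a single hidden layer with a convex score.

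## Bibliography

[1] H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10(2):203–225, 1990.

[2] S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, pages 151–158, 1971.

[3] V. Froese, M. Grillo, and M. Skutella. Complexity of injectivity and verification of ReLU neural networks. arXiv:2405.19805.

[4] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 10(3):429–448, 1989.

[5] G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. arXiv:1702.01135.

[6] S. Marro. *Asymmetries in Adversarial Settings*. Laurea thesis, Università di Bologna, 2022.

[7] S. Marro and M. Lombardi. Computational asymmetries in robust classification. In *ICML*, PMLR 202:24082–24138, 2023.

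[8] T. Nguyen. Understanding the NP-completeness of ReLU neural network verification: Unified reductions and Lean 4 formalization. arXiv:2612.42414.

[9] M. Sälzer and M. Lange. Reachability in simple neural networks. arXiv:2203.07941.

[10] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[11] D. Troxell, Y. Alexandr, S. Hunt, S. Lei, and G. Montúfar. Stress-testing neural network verifiers with provably robust instances. arXiv:2605.17153.

[12] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.

[13] A. Wurm. Robustness verification in neural networks. arXiv:2403.13441.

[14] A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768.
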